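# One Obstacle at a Time: Order-Optimal Safety Margins for Inverse Safety Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent can disclose an obstacle to its teammates by letting them see how its safety filter corrects an action. Each correction discloses one obstacle, so an agent that knows many must choose among them while the team keeps moving. This paper determines how deep the team can then be driven into an obstacle. We consider static spherical obstacles of a common radius in a bounded region of $\mathbb R^d$, $d\ge2$, with exact observations. The team has bounded speed and enforces every disclosed constraint, but its nominal inputs are arbitrary. We give a reweighting rule whose worst-case depth is of the order of the sampling time $\Delta t$, uniformly in the number of obstacles and the duration of the task. No rule has a better order. Disclosing the nearest obstacle leaves a depth that does not vanish with $\Delta t$. Disclosing the nearest violated obstacle fails to be first order for $d\ge3$. Disclosing the most violated obstacle is first order for $d=2$, is within a logarithmic factor of it for $d=3$, and has order exactly $\Delta t^{2/(d-1)}$ for $d\ge4$.

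## I. Introduction

Robots that carry a load together seldom see the same obstacles. Without a communication channel, they can still learn from one another's motion. Nguyen, Li, Qu, and Tomlin [1] showed that one action corrected by a Control Barrier Function (CBF) filter determines the responsible obstacle in closed form. In their planner, agents take turns filtering against their closest obstacle while the others infer it.

The safety argument of [1, Theorem VI.2] treats one turn per agent as enough to share that agent's constraints. However, a wall or a point cloud may consist of more obstacles than there are turns in the entire task. The team then moves under a permanently incomplete map, and small violations of undisclosed constraints can accumulate. We therefore ask: *which obstacle should an agent demonstrate, and how much safety margin does that choice require?*

Our main observation is that *an obstacle should gain priority each time it is violated and passed over.* A rule that follows a fixed measure of urgency can be occupied by a stream of decoys while the team sinks into another obstacle. Reweighting prevents this, however many decoys there are.

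We work with a simplified form of the protocol of [1], specified in Section III. Obstacles are static spheres in a bounded region, inference is exact, and all disclosed constraints are enforced. For this protocol and worst-case nominal inputs, we contribute:

1. A rule under which the violation of each constraint, summed over all time, is $O(\Delta t)$ regardless of the number of obstacles.
2. A decentralized safety guarantee with margin $O(\Delta t)$, and a lower bound of the same order for every rule.
3. Lower bounds for three greedy rules, with the exact order for the most-violated rule when $d\ne3$.

Table I lists the margins. The CBF decay rate $\gamma$ is proportional to $\Delta t$, and $\kappa=\log_4 1.002$.

**Table I: Worst-case margin as $\gamma\to0$**

| Rule | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Nearest | $\asymp1$ | $\asymp1$ | $\asymp1$ |
| Nearest violated | not determined | $\gtrsim\gamma^{1-\kappa/2}$ | $\gtrsim\gamma^{1-\kappa/2}$ |
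| Most violated | $\asymp\gamma$ | $\lesssim\gamma\log(1/\gamma)$ | $\asymp\gamma^{2/(d-1)}$ |
| Reweighting | $\asymp\gamma$ | $\asymp\gamma$ | $\asymp\gamma$ |

## II. Related Work

### A. Inferring obstacles from teammates

The closest work is [1], whose inversion formula we use. Bujarbaruah et al. [2] let a follower signal the nearest point of a sensed point cloud to a leader, one point at a time, and evaluate the scheme numerically. Kashiri et al. [3] give conditions for recovering obstacle centers from aggregate wrench measurements at a fixed pose. To our knowledge, no earlier work bounds the margin independently of the number of private obstacles, or studies how the choice of demonstration affects it.

### B. Safety filters in discrete time

CBF filters [4] need margins when they are sampled [5], and nonsmooth barriers are commonly enforced through all nearly active constraints [6]. Theorem IV.3 quantifies the switching effect that motivates this practice. In these works the filter has access to every constraint. Our margin arises because constraints reach the filter at a limited rate.

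### C. Choosing violated constraints

Adding the most violated constraint is Kelley's cutting-plane rule [7]. The exponent $2/(d-1)$ and the packing method behind it are classical in polytope approximation [8], [9]. We show that, for $d\ge4$, a moving team can incur this loss against a single obstacle.

Reweighting violated constraints goes back to Clarkson [10], and Angluin and Dohrn [11] study random counterexamples. Our weights and exponential potential are adapted from the online set cover algorithm of Alon et al. [12], whose guarantee grows logarithmically with the size of the instance. We add an update that depends on the size of the violation, together with initial weights and tests at all scales. This removes the number of obstacles from the bound while using one demonstration per round.

## III. Problem Formulation

Consider $N$ agents that keep fixed offsets from a common reference point $s_t\in\mathbb R^d$, $d\ge2$. The index $t$ counts rounds of duration $\Delta t$, and each agent has one turn per round. The reference point obeys
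$$s_{t+1}=s_t+w_t,\qquad \|w_t\|\le v.$$

### A. Constraints and Demonstrations

Agent $i$ privately knows a finite set $\Theta^i$ of obstacle centers, all of norm at most $R$. As in [1], the barrier is $h(s,\theta)=\|s-\theta\|^2-r^2$ and the decay rate is $\gamma\in(0,1)$. Let $q=1-\gamma$. The *violation* of $\theta$ in round $t$ is
$$\phi_t(\theta)=q\,h(s_t,\theta)-h(s_{t+1},\theta)=2(\theta-s_t)\cdot w_t-\|w_t\|^2-\gamma h(s_t,\theta).\tag{1}$$
The CBF condition is $\phi_t(\theta)\le0$. We call $\theta$ *violated* if $\phi_t(\theta)>0$.

To *demonstrate* a violated obstacle $\theta$, an agent passes $w_t$ through the filter for $\theta$ alone. This moves $s_t+w_t$ radially to a point $y$ with $h(y,\theta)=q\,h(s_t,\theta)$. If $n$ is the unit direction of the correction, then $\theta=y-\lambda n$, where $\lambda$ is the unique positive root of
$$\lambda^2=\gamma r^2+q\|s_t-y+\lambda n\|^2.$$
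This is [1, Theorem IV.1]. An obstacle that is not violated causes no correction and cannot be demonstrated.

**Assumption III.1 (Protocol).** Initially no obstacle is public, and $h(s_0,\theta)\ge0$ for every obstacle. In each round:

1. The team takes an *admissible* step, meaning that $\|w_t\|\le v$ and $\phi_t(\theta)\le0$ for every public $\theta$.
2. Each agent demonstrates at most one of its violated obstacles. That obstacle is inferred exactly and is public from round $t+1$ on.

A filter leaves an admissible nominal step unchanged, so every admissible sequence arises from some nominal input. Steps may depend on the entire past. If no admissible step exists, the run ends. Section VI-B gives a variant in which this cannot happen.

Unlike Algorithm 1 of [1], this protocol enforces all public constraints and holds the step fixed for a round. A demonstration is a temporary displacement of the demonstrator from its place in the formation. Its length is at most $v+\gamma r$ whenever $\|s_t-\theta\|\ge r/2$, and we assume that the formation slack absorbs it.

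**Running Example:** Two robots carry a table along a wall that only the rear robot has scanned. The front robot is the reference point, and it filters its motion against the wall points inferred so far. One step may violate hundreds of other points, of which the rear robot can disclose one.

### B. Demonstration Selection Problem

A *rule* chooses an agent's demonstration from its private set and the history. The *depth* of $s$ in obstacle $\theta$ is $(r-\|s-\theta\|)_+$. It satisfies
$$\frac{(-h(s,\theta))_+}{2r}\le(r-\|s-\theta\|)_+\le\frac{(-h(s,\theta))_+}{r}.\tag{2}$$
The *margin* $\mathcal M$ of a deterministic rule is the supremum of the depth of $s_t$ over all teams, private sets, runs, rounds, and obstacles. Thus $r-\mathcal M$ is the clearance that the rule guarantees to the reference point at sampling instants. The width of the formation must be allowed for separately, as in [1].

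For a speed limit $V$ and a continuous-time CBF gain $\alpha$, we have $v=V\Delta t$ and $\gamma=\alpha\Delta t$. We therefore fix $\Lambda=v/\gamma$ and let $\gamma\to0$. Put $\bar\rho=\sqrt{r^2+\Lambda^2}$, and assume $R\ge2\bar\rho$. Constants implied by $O(\cdot)$, $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $d,r,\Lambda,R$.

**Demonstration Selection Problem.** Find the smallest possible order of $\mathcal M$ as $\gamma\to0$, and a rule that attains it.

## IV. Margins of Greedy Demonstration Rules

We first describe the violated obstacles geometrically and give a lower bound for all rules. We then analyze three greedy choices.

### A. The Look-Ahead Ball

**Lemma IV.1 (Look-Ahead Ball).** *Let $c_t=s_t+w_t/\gamma$ and $\rho_t^2=r^2+q\|w_t\|^2/\gamma^2$. Then $r\le\rho_t\le\bar\rho$, and every obstacle satisfies*
$$\phi_t(\theta)=\gamma\left(\rho_t^2-\|c_t-\theta\|^2\right),\tag{3}$$
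$$-h(s_T,\theta)\le\sum_{t<T}q^{T-1-t}\phi_t(\theta)_+.\tag{4}$$

*Proof.* Completing the square in (1) gives (3). For (4), iterate $-h(s_{t+1},\theta)=-q\,h(s_t,\theta)+\phi_t(\theta)$ and use $h(s_0,\theta)\ge0$. ∎

An agent with $M$ obstacles that demonstrates whenever it can sees violations in at most $M$ rounds. The depth in its obstacles is then at most $M\gamma\bar\rho^2/r$. This says nothing once $M$ is large compared with $1/\gamma$.

**Proposition IV.2 (Universal Lower Bound).** *If $v\le r$, then under every rule there is a run that reaches depth $v=\Lambda\gamma$.*

*Proof.* Start on the boundary of a single obstacle and step toward its center. ∎

Initial clearance does not help. The team can approach the boundary arbitrarily closely without violating the CBF condition, and hence without any demonstration.

### B. The Nearest Obstacle

The *nearest rule*, which is the selection used in [1], takes the obstacle closest to $s_t$ and demonstrates it if it is violated.

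**Theorem IV.3 (Nearest Rule).** *For all sufficiently small $\gamma$, the nearest rule has $\mathcal M\ge r\Lambda/(6(r+\Lambda))$. Two obstacles suffice.*

*Proof.* Give one agent the obstacles $\theta_1=re_1$ and $\theta_2=re_2$, and let $s_0=-\frac v2e_2$. When $\theta_i$ is nearest and $\theta_j$ is the other obstacle, take $w_t=\frac v3(2e_j-e_i)$. The difference between the first two coordinates of $s_t$ alternates between $\pm v/2$, so the nearest obstacle alternates. Every two rounds the team advances by $\frac v3(e_1+e_2)$.

Since $h(s_t,\theta_i)\ge-2r\|s_t\|$, equation (1) gives
$$\phi_t(\theta_i)\le2v\big((1+r/\Lambda)\|s_t\|-r/3\big).$$
Nothing is demonstrated while $\|s_t\|\le\sigma:=r\Lambda/(3(r+\Lambda))$, so these steps are admissible. The team comes within $O(\gamma)$ of $\sigma(e_1+e_2)/\sqrt2$, where $h=\sigma^2-\sqrt2r\sigma<-r\sigma$. Now apply (2). ∎

### C. The Nearest Violated Obstacle

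The obvious repair is to demonstrate the violated obstacle closest to $s_t$. To defeat it, we construct $T$ directions and $T$ steps such that step $t$ approaches exactly the directions $k\ge t$, each at a rate much larger than $1/T$. The construction gains from the area swept by a rough planar curve. This idea comes from work on vertical curves in the Heisenberg group [13], [14].

**Lemma IV.4 (Ordered Directions).** *Let $T=4^n$ with $n\ge1$, let $\kappa=\log_41.002$, and let $\mu=T^{\kappa-1}/32$. There are unit vectors $a_k,b_t\in\mathbb R^3$, $0\le k,t<T$, with*
$$a_k\cdot b_t\ge\mu\quad(k\ge t),\qquad a_k\cdot b_t\le-\mu\quad(k<t).$$

*Proof.* Set $\eta=1/500$. For $1\le j\le n$, let $\omega_j=4^j$ and $\beta_j=\sqrt{2\eta(1+\eta)^{j-1}/\omega_j}$. On $[0,1]$ define
$$A(u)=\sum_j\beta_j\sin\omega_ju,\qquad B(u)=\sum_j\beta_j\cos\omega_ju,$$
$$F(x,y)=(1+\eta)^n(x-y)+\int_y^x\big(A(u)-A(y)\big)B'(u)\,du.$$
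Fix $x\ne y$. Put $\tau=|x-y|$ and $m_j=\min(1,\omega_j\tau)$, and let $l$ be the largest index in $\{0,\dots,n\}$ with $4^l\tau\le1$. The integral equals $\sum_{i,j}\beta_i\beta_jI_{ij}$, where
$$I_{ij}=-\omega_j\int_y^x(\sin\omega_iu-\sin\omega_iy)\sin\omega_ju\,du.$$
There are three cases.

- If $j\le l$, bounding the integrand gives $|I_{ij}|\le2m_im_j$.
- If $i\le l<j$, integration by parts gives $|I_{ij}|\le2m_i$.
- If $i,j>l$, direct integration gives $|I_{jj}+\omega_j(x-y)/2|\le5/2$ and, for $i\ne j$,
$$|I_{ij}|\le2+\frac{\omega_j}{|\omega_i-\omega_j|}+\frac{\omega_j}{\omega_i+\omega_j}\le5.$$

Since $\sum_{j>l}\beta_j^2\omega_j/2=(1+\eta)^n-(1+\eta)^l$, it follows that
$$|F(x,y)-(1+\eta)^l(x-y)|\le5\Big(\sum_j\beta_jm_j\Big)^2.$$
Let $g=\sqrt{2\eta(1+\eta)^l\tau}$. Then $\beta_jm_j\le2^{j-l}g$ for $j\le l$, and $\beta_jm_j\le(2/3)^{j-l-1}g$ for $j>l$. The sum is at most $5g$, so the error is at most $250\eta(1+\eta)^l\tau$. Hence
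$$\tfrac12(1+\eta)^l\le\frac{F(x,y)}{x-y}\le\tfrac32(1+\eta)^l.\tag{5}$$
In particular, $|F|\le3/2$. If $\tau\ge1/(2T)$, then $\tau\ge4^{-l-1}$, and (5) gives
$$|F(x,y)|\ge\frac18\Big(\frac{1+\eta}4\Big)^l\ge\frac{T^{\kappa-1}}8.$$

With $Y(x)=F(x,0)$, we have the factorization
$$F(x,y)=\big(Y(x),\,B(x),\,1\big)\cdot\big(1,\,-A(y),\,A(y)B(y)-Y(y)\big).$$
Because $|A|,|B|\le0.1$ and $|Y|\le3/2$, both factors have norm between 1 and 2. Let $a_k$ be the normalized first factor at $x=(k+\frac12)/T$, and let $b_t$ be the normalized second factor at $y=t/T$. ∎

**Theorem IV.5 (Nearest-Violated Rule).** *For $d\ge3$, the nearest-violated rule has $\mathcal M\gtrsim\gamma^{1-\kappa/2}$. The same holds if distance is measured from $s_{t+1}$.*

*Proof.* Let $T$ be the largest power of 4 with $T^2\gamma\le1$. Using Lemma IV.4, define
$$s_0=0,\qquad w_t=vb_t,\qquad r_k=r-k\mu v/2,\qquad\theta_k=s_k+r_ka_k,$$
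and give all the $\theta_k$ to one agent. For $t<k$,
$$\|\theta_k-s_t\|\ge a_k\cdot(\theta_k-s_t)\ge r_k+(k-t)\mu v>r_t=\|\theta_t-s_t\|.\tag{6}$$
Taking $t=0$ shows that $s_0$ is safe.

Next, $\theta_k-s_t=ra_k+O(T\gamma)$ and $h(s_t,\theta_k)=O(T\gamma)$. Thus $\|\theta_k\|\le R$ for small $\gamma$, and (1) gives
$$\phi_t(\theta_k)=2rv\,a_k\cdot b_t+O(T\gamma^2).$$
Here $T\gamma^2\le\gamma/T=o(\mu v)$. For small $\gamma$, step $t$ therefore violates exactly the obstacles with $k\ge t$. By (6), the rule demonstrates $\theta_t$. Inductively, only $\theta_0,\dots,\theta_{t-1}$ are public in round $t$, so every step is admissible. The depth of $s_{T-1}$ in $\theta_{T-1}$ is $(T-1)\mu v/2\asymp\gamma^{1-\kappa/2}$.

For distance measured from $s_{t+1}$, use $\theta_k=s_{k+1}+r_{k+1}a_k$ in the same argument. ∎

The exponent is small and has not been optimized. It suffices to show that no fixed multiple of the step length is a valid margin for this rule in three dimensions.

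### D. The Most Violated Obstacle

The *most-violated rule* demonstrates a maximizer of $\phi_t$ whenever the maximum is positive. By (3), this is an obstacle nearest to the look-ahead point $c_t$.

**Theorem IV.6 (Most-Violated Rule).** *The most-violated rule has $\mathcal M\asymp\gamma$ for $d=2$, has $\gamma\lesssim\mathcal M\lesssim\gamma\log(1/\gamma)$ for $d=3$, and has $\mathcal M\asymp\gamma^{2/(d-1)}$ for $d\ge4$.*

*Proof. Upper bounds.* Fix an agent. When it demonstrates $\theta_t$, let $\delta_t=\phi_t(\theta_t)/\gamma\in(0,\bar\rho^2]$. For two such rounds $j<t$, consider the affine function
$$G(x)=\|x-\theta_j\|^2-\|x-\theta_t\|^2.$$
Since $\theta_j$ is public in round $t$, equation (3) gives $G(c_t)\ge\delta_t$. Since $\theta_j$ is nearest to $c_j$, we have $G(c_j)\le0$. Also $G(\theta_t)\ge0\ge G(\theta_j)$.

Let $J_t$ be the segment from $(c_t+\theta_t)/2$ to $c_t$. For $x\in J_t$ and $y\in J_j$,
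$$\|(x+\theta_t)-(y+\theta_j)\|^2\ge4(x-y)\cdot(\theta_t-\theta_j)=2\big(G(x)-G(y)\big)\ge\delta_t.$$
Among rounds with $\delta_t\ge\delta$, the open $\sqrt\delta/2$-neighborhoods of the segments $J_t+\theta_t$ are therefore disjoint. They lie in the ball of radius $3R$.

Taking $\delta=r^2/2$ shows that only $O(1)$ rounds have $\delta_t\ge r^2/2$. In every other such round, $J_t$ has length at least $r/\sqrt8$, so its neighborhood has volume $\gtrsim\delta^{(d-1)/2}$. Hence $O(\delta^{-(d-1)/2})$ rounds have $\delta_t\ge\delta$, and the $k$th largest $\delta_t$ is $O(k^{-2/(d-1)})$. By (2), (4), and rearrangement,
$$\mathcal M\lesssim\gamma\sum_{k\ge1}q^{k-1}k^{-2/(d-1)}.$$
Splitting the sum at $k=1/\gamma$ gives all three upper bounds.

*Lower bounds.* Proposition IV.2 covers $d\le3$, so let $d\ge4$. For a small constant $\xi>0$, put
$$\delta=\xi\gamma^{2/(d-1)},\qquad L^2=r^2+q\Lambda^2-\delta,\qquad T=\lfloor r/(20v)\rfloor.$$
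Start at $s_0=re_d$ and use steps $w_t=vn_t$ with $\|n_t\|=1$. Then $c_t=s_t+\Lambda n_t$ and $\rho_t^2=L^2+\delta$. We choose $n_0,\dots,n_{T-1}$ successively so that
$$\text{(a) }n_t\cdot e_1\ge0.9,\qquad\text{(b) }\|c_t\|=L,\qquad\text{(c) }\|c_t-c_j\|^2\ge2\delta\ \text{ for }j<t.$$

Suppose that the earlier choices have been made. By (b) and (3), $\phi_j(0)=\gamma\delta$ for $j<t$, so
$$h(s_t,0)=-\delta(1-q^t).\tag{7}$$
Condition (b) in round $t$ now reads $2\Lambda\,s_t\cdot n_t=-\gamma\Lambda^2-\delta q^t$. Its unit solutions form a $(d-2)$-sphere within $o(1)$ of the great sphere orthogonal to $s_t$. Since $\|s_t-re_d\|\le r/20$, that great sphere contains a point with first coordinate above $0.99$. The solutions of (a) and (b) therefore have $(d-2)$-dimensional measure at least a positive constant.

Two unit vectors satisfying (a) have inner product at least $1/2$. Hence every candidate $n_t$ satisfies
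$$(c_t-c_j)\cdot n_t=v\sum_{i=j}^{t-1}n_i\cdot n_t+\Lambda(1-n_j\cdot n_t)\ge(t-j)v/2.$$
Thus (c) can fail only for indices with $t-j<2\sqrt{2\delta}/v$. Each such index excludes measure $O(\delta^{(d-2)/2})$. The total excluded measure is $O(\delta^{(d-1)/2}/\gamma)=O(\xi^{(d-1)/2})$, so a choice remains when $\xi$ is small.

Give one agent the obstacle $0$ and the decoys $\theta_j=\lambda c_j$, $j<T$, where $\lambda=1+\sqrt{1-\delta/L^2}$. Their norms are at most $2\bar\rho\le R$. The initial state is safe for small $\gamma$, because $\lambda L-r\to2\bar\rho-r>r$. Moreover,
$$\|c_t-\theta_j\|^2=L^2-\delta+\lambda\|c_t-c_j\|^2.$$
By (c) and (3), step $t$ violates $\theta_t$ by $2\gamma\delta$, violates $0$ by $\gamma\delta$, and violates nothing else. The rule always demonstrates the current decoy, so every step is admissible. Since $q^T\to e^{-r/(20\Lambda)}<1$, equations (7) and (2) give depth $\gtrsim\delta$. ∎

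## V. Demonstration by Reweighting

In each of the preceding examples, one obstacle is violated repeatedly without being chosen. We now give a rule that records this neglect, and we bound the total violation that it permits.

### A. The Reweighting Rule

The agent first lists its obstacles in *farthest-point order* [15]. The first is arbitrary, and each later one maximizes the distance to the set already listed.

**Algorithm 1: Reweighted Demonstration**

1. Give the $k$th obstacle the weight $W_0(\theta_k)=1/(k(k+1))$.
2. In round $t$, if none of the agent's obstacles is violated, keep the weights and demonstrate nothing.
3. Otherwise, form the probability distribution $\pi_t(\theta)\propto W_t(\theta)\sqrt{\phi_t(\theta)_+}$.
4. Demonstrate one obstacle drawn from $\pi_t$, and set $W_{t+1}=W_t+\pi_t$.

The rule has no tuning parameters, and each round takes time linear in the number of obstacles. It is unchanged by rescaling lengths or violations. Teammates need not know the weights.

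### B. A Bound on Cumulative Violation

The analysis needs only a Lipschitz family of violations, so we state it in that form. We use Ville's inequality: a nonnegative supermartingale that starts at or below $a$ ever exceeds $a/p$ with probability at most $p$.

**Theorem V.1 (Cumulative Violation).** *Let $\Theta$ be a finite subset of the unit ball of $\mathbb R^d$, and let $\mathcal Z$ be a subset of the unit ball of $\mathbb R^m$. Let $\psi:\mathcal Z\times\Theta\to[0,1]$ be $K$-Lipschitz in each argument, with $K\ge1$. In each round, let $z_t\in\mathcal Z$ be chosen, possibly using the past, so that $\psi_t=\psi(z_t,\cdot)$ vanishes on all previously demonstrated obstacles. Run Algorithm 1 with $\psi_t$ as the violation. For $p\in(0,1)$, put*
$$Z=1+\ln(1/p)+(m+1)\ln(90K).$$
*Then, with probability at least $1-p$, every $\theta\in\Theta$ satisfies*
$$\sum_{t\ge0}\psi_t(\theta)\le5Z\big(\ln Z+(2d+1)\ln(90K)\big).\tag{8}$$
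*The random draw can be replaced by a deterministic choice for which (8) always holds, with $\ln(1/p)$ omitted from $Z$.*

*Proof.* We first show that little weight can lie on substantially violated obstacles. We then show that repeated violation would force such weight to build up.

*Step 1: Test sets.* For each $j\ge1$, take a $2^{-j}/K$-net $\mathcal N_j\subseteq\mathcal Z$ with at most $(3K2^j)^m$ points. To each $z\in\mathcal N_j$ associate the test set $E=\{\theta:\psi(z,\theta)>2^{-j}\}$ and the mass $\nu_E=2^{-j}/|\mathcal N_j|$. Test sets are counted with multiplicity, so the masses sum to 1.

Given $t$ and $\delta\in(0,1]$, choose $j$ with $\delta/4\le2^{-j}<\delta/2$ and a point of $\mathcal N_j$ within $2^{-j}/K$ of $z_t$. Its test set satisfies
$$\{\psi_t\ge\delta\}\subseteq E\subseteq\{\psi_t>0\},\qquad\nu_E\ge\Big(\frac{\delta}{12K}\Big)^{m+1}.\tag{9}$$

*Step 2: A potential.* Call $E$ *untouched* at time $t$ if none of its elements was demonstrated before round $t$. Define
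$$\Phi_t=\sum_{E\text{ untouched at }t}\nu_E\,e^{W_t(E)},$$
where $W_t(E)$ is the total weight in $E$. The initial weights sum to at most 1, so $\Phi_0\le e$.

In a round with a demonstration, an untouched set remains untouched with probability $1-\pi_t(E)$, and its weight increases by $\pi_t(E)$. Since $(1-x)e^x\le1$, the process $\Phi_t$ is a nonnegative supermartingale. With probability at least $1-p$, we therefore have $\Phi_t\le e/p$ for all $t$. We work on this event.

For the deterministic version, demonstrate a violated obstacle that minimizes $\Phi_{t+1}$. The minimum is at most the average under $\pi_t$, so $\Phi_t\le e$ always. The remaining steps then apply with $p=1$.

*Step 3: The normalizing constant.* The set $E$ in (9) is untouched, because $\psi_t$ vanishes on demonstrated obstacles. Hence $\nu_Ee^{W_t(E)}\le e/p$, and
$$W_t(\{\psi_t\ge\delta\})\le1+\ln(1/p)+(m+1)\ln(12K/\delta).$$
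Integrating, and using $12e^2<90$, we obtain
$$Z_t:=\sum_\theta W_t(\theta)\sqrt{\psi_t(\theta)}=\int_0^1W_t(\{\psi_t\ge u^2\})\,du\le Z.\tag{10}$$

*Step 4: Counting violations.* Let $n(\theta,\delta)$ be the number of rounds with $\psi_t(\theta)\ge\delta$. In each such round, (10) gives $W_t(\theta)\le Z/\sqrt\delta$, while
$$\frac{W_{t+1}(\theta)}{W_t(\theta)}=1+\frac{\sqrt{\psi_t(\theta)}}{Z_t}\ge1+\frac{\sqrt\delta}Z\ge2^{\sqrt\delta/Z}.$$
Weights never decrease, so
$$n(\theta,\delta)\le1+\frac Z{\sqrt\delta}\log_2\frac{Z}{\sqrt\delta\,W_0(\theta)}.\tag{11}$$

*Step 5: Removing the number of obstacles.* For $\epsilon\le1$, consider the shortest initial part of the farthest-point order that covers $\Theta$ within distance $\epsilon$. Its points are more than $\epsilon$ apart, so there are at most $(3/\epsilon)^d$ of them. Thus each $\theta$ lies within $\delta/(2K)$ of some $\theta_k$ with $k\le(6K/\delta)^d$.

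Whenever $\psi_t(\theta)\ge\delta$, we have $\psi_t(\theta_k)\ge\delta/2$. Applying (11) to $\theta_k$, with $W_0(\theta_k)\ge1/(2k^2)$, gives
$$n(\theta,\delta)\le1+Z\sqrt{2/\delta}\,\log_2\!\big(Z(6K/\delta)^{2d+1}\big).$$
Finally, $\sum_t\psi_t(\theta)=\int_0^1n(\theta,\delta)\,d\delta$. Since $\int_0^1\delta^{-1/2}d\delta=2$ and $\int_0^1\delta^{-1/2}\ln(1/\delta)\,d\delta=4$,
$$\sum_t\psi_t(\theta)\le1+\frac{2\sqrt2}{\ln2}\,Z\big(\ln Z+(2d+1)(\ln(6K)+2)\big).$$
This implies (8), because $2\sqrt2/\ln2<4.1$. ∎

The deterministic version establishes the worst-case order. We do not claim that it can be computed efficiently.

## VI. Decentralized Safety with Arbitrarily Many Obstacles

We now apply Theorem V.1 to the team, and then extend it to other barriers.

### A. The Optimal Order of the Margin

**Theorem VI.1 (Order-Optimal Margin).** *In the setting of Section III, suppose that every agent runs Algorithm 1. For $p\in(0,1)$, let*
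$$\ell=\ln(540R/\bar\rho),\qquad Z=1+\ln(N/p)+(d+2)\ell.$$
*With probability at least $1-p$, for all rounds $t$ and all obstacles $\theta$,*
$$\|s_t-\theta\|\ge r-5Z\big(\ln Z+(2d+1)\ell\big)\frac{\bar\rho^2}{r}\,\gamma.$$
*The deterministic version always satisfies this bound with $\ln(N/p)$ omitted. Its margin is $\asymp\gamma$, which is the smallest order attainable by any rule.*

*Proof.* Fix an agent. Take $z_t=(c_t,\rho_t)$ and
$$\psi\big((c,\rho),\theta\big)=\frac{(\rho^2-\|c-\theta\|^2)_+}{\bar\rho^2},\qquad0\le\rho\le\bar\rho.$$
By (3), $\phi_t(\theta)_+=\gamma\bar\rho^2\psi_t(\theta)$. Admissibility makes $\psi_t$ vanish on demonstrated obstacles.

Rounds with $\|c_t\|>R+\bar\rho$ have no violations and can be discarded. In the other rounds, $\|z_t\|\le R+2\bar\rho\le2R$. The function $\psi$ takes values in $[0,1]$ and is $3/\bar\rho$-Lipschitz in each argument. Measuring lengths in units of $2R$, we can apply Theorem V.1 with $m=d+1$, $K=6R/\bar\rho$, and failure probability $p/N$.

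A union bound over agents, followed by (4) and (2), proves the inequality. The deterministic version needs no union bound. Proposition IV.2 supplies the matching lower bound. ∎

In the running example, the guarantee is the same however finely the wall is scanned. The team also never enforces a constraint that a fully informed team would not enforce. The numerical constants are large, so the bound is informative only for small $\gamma$.

### B. Other Barriers and Guaranteed Feasibility

Inside a public obstacle, the CBF condition requires the team to retreat, and several such requirements may conflict. To avoid this, one can replace $\phi_t$ by
$$\tilde\phi_t(\theta)=\min\{q\,h(s_t,\theta),\,h(s_t,\theta)\}-h(s_{t+1},\theta).$$
The zero step is then always admissible. Since $\tilde\phi_t\le\phi_t$, a spherical obstacle with $\tilde\phi_t>0$ can still be demonstrated as in Section III-A. The guarantee survives because (8) is an undiscounted sum.

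**Corollary VI.2 (Smooth Barriers).** *Let $h$ be any $C^2$ function on $\mathbb R^d\times\mathbb R^d$. Suppose that Assumption III.1 holds, including exact inference, and that the states and obstacles lie in a fixed bounded set. Use either $\phi_t=q\,h(s_t,\cdot)-h(s_{t+1},\cdot)$ or $\tilde\phi_t$ throughout the protocol and the rule. Then the deterministic rule ensures $h(s_t,\theta)\ge-C\gamma$ for all rounds and obstacles. The constant $C$ depends only on $h$, $d$, $\Lambda$, and the bounded set.*

*Proof.* With $y_t=w_t/\gamma$, we have $\|y_t\|\le\Lambda$ and
$$\frac{\phi_t(\theta)}\gamma=-h(s_t,\theta)-\int_0^1\nabla_sh(s_t+u\gamma y_t,\theta)\cdot y_t\,du.$$
For $\tilde\phi_t$, replace the first term by $-h(s_t,\theta)_+$. Both expressions are bounded and Lipschitz in $(s_t,y_t,\theta)$, uniformly in $\gamma$. After rescaling, Theorem V.1 applies to their positive parts with $z_t=(s_t,y_t)$ and $m=2d$. The total positive violation of each obstacle is therefore at most $C\gamma$. In either version, $(-h(s_t,\theta))_+$ starts at zero and increases in each round by at most the positive violation. ∎

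## VII. Conclusion

For static spherical obstacles in a bounded region, with exact inference and all disclosed constraints enforced, one demonstration per agent per round suffices for a margin proportional to the sampling time. This holds for any number of private obstacles, and the order cannot be improved. The choice of demonstration matters: the nearest, nearest-violated, and most-violated rules miss this order for $d\ge2$, $d\ge3$, and $d\ge4$, respectively. These are worst-case statements, and we have not tested the rules experimentally. We leave open the logarithmic gap for the most-violated rule in three dimensions, the exact order of the nearest-violated rule, and the effect of noisy inference.
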